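\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{b}}
\newcommand{\hi}{\overline{b}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The Reserve Cost of Frequency Contracts]{The Reserve Cost of Frequency Contracts in Linear Multi-Area Power Systems: Limits of an Assume-Guarantee Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work asks how much control reserve an assume-guarantee proof of frequency safety needs when each area of a linear power network assumes only a property of each neighbour's frequency signal. Disturbances vary arbitrarily within intervals, and the horizon is unbounded. For arbitrary properties that admit nominal operation, and arbitrary nonlinear controllers, we show that a weighted sum of the input ranges must cover the same sum of the disturbance ranges, however wide the safe band is. For stable areas, a frequency-wise spectral radius decides, apart from boundary cases, whether this total can be distributed freely. For swing-equation areas whose contracts are bounded frequency bands, we find the least reserve in closed form and attain it with a delayed feedforward law. It is unbounded in the tie-line strength, even in networks that are safe without control. For the New England 39-bus model of Wooding, Lavaei and Soudjani, we show that one-sided band contracts cannot be implemented with any bounded input.
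\end{abstract}

\maketitle

\section{Introduction}

Formal synthesis equips a cyber-physical system with a controller and a proof of its correctness, at a cost that grows rapidly with the state dimension. Two remedies are in common use. Simulation functions replace a component by a smaller model~\cite{GP09}. Assume-guarantee contracts replace the rest of the network by a promise about its signals~\cite{B18,SGF21}. Both are conservative, and a designer needs to know how much of the loss a better model or a better contract could recover.

Power networks are a natural place to ask this, because the loss is paid in reserve capacity. The work~\cite{WLS23} divides the New England 39-bus Test System (NETS) into three areas, reduces each area, and controls the reduced models symbolically. In its Section~9, the neighbouring frequencies are internal disturbances, and their worst case is read from the boundary of the safe band. Contracts on phase angles are computed in~\cite{C19} by an extension of the small-gain argument (see also~\cite{KAS17}). In~\cite{GSB22}, zonotopic contracts are optimised and applied to load-frequency control. These works give sufficient conditions within a chosen contract template.

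Lower bounds are known for related questions. The work~\cite{PL26} bounds the conservatism of every distributed stability certificate that receives compressed model information. It concerns stability margins and not bounded actuators. For vehicle strings, disturbance amplification is shown to be unavoidable for classes of linear controllers in~\cite{SPH04} and of nonlinear controllers in~\cite{FS18}. Non-negative impulse responses are used to keep such strings safe in~\cite{L19}. Our intuition comes from this literature. A frequency contract forgets that a neighbour reacts to the local area, so it must survive an arbitrarily long one-way cascade of areas.

\noindent\textbf{Original Contributions.} We consider linear areas, interval-bounded disturbances and an unbounded horizon.
\begin{enumerate}
\item[(i)] We find the least weighted total reserve over \emph{all} contracts on individual frequency signals that admit nominal operation, and over all controllers. It is the reserve that cancels the disturbances outright, so damping, droop and the width of the safe band earn nothing (Theorem~\ref{thm:all}).
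\item[(ii)] For stable areas, we decide when this total can be pooled without loss, apart from boundary cases of a spectral condition (Theorem~\ref{thm:pool}).
\item[(iii)] We show that band contracts allow no pooling. In a disturbed area, they cannot be implemented by a sampled controller refined through the Lipschitz interfaces of~\cite{WLS23} (Theorem~\ref{thm:band}).
\item[(iv)] For swing-equation areas, we give the exact reserve of bounded band contracts and an optimal controller (Theorem~\ref{thm:exact}).
\end{enumerate}
We know of no earlier reserve bound that is independent of both the contract template and the controller. Our bounds apply to the full-order areas, so no improvement of the model reduction can avoid them. The controller in (iv) is a variant of Posicast control~\cite{S57}, and the proof of (ii) adapts the Fourier analysis of convolution powers in~\cite{T65}.

Section~\ref{sec:prel} defines the model and introduces NETS as a running case study. Section~\ref{sec:all} treats arbitrary frequency contracts, Section~\ref{sec:pool} pooling, and Section~\ref{sec:band} band contracts. Section~\ref{sec:conc} concludes. Proofs and numerical data are in the appendices.

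\section{Notations and Preliminaries}\label{sec:prel}

Signals are measurable functions on $[0,\infty)$, $\hat x$ is the Laplace transform of $x$, and $\ii=\sqrt{-1}$. The class $\mathcal E$ consists of the signals whose transforms converge absolutely for $\re s>0$. A transfer function is identified with its convolution operator, and $\|F\|_1$ is the $L^1$ norm of its impulse response. Sums of sets are Minkowski sums.

\begin{definition}[Areas]\label{def:area}
Let $T_{ij}=T_{ji}\ge0$, with $T_{ii}=0$, be the weights of a connected graph on $N\ge2$ vertices. Area $i$ starts at rest and obeys
\begin{equation}\label{eq:model}
\Sigma_i:\begin{cases}
M_i\dot f_i=-D_if_i-p_i+m_i+u_i-v_i,\\
\dot p_i=\sum_jT_{ij}(f_i-f_j),\\
m_i=-R_if_i-K_ip_i,
\end{cases}
\end{equation}
where $M_i,D_i>0$. The real rational functions $R_i,K_i$ are stable and strictly proper, with $D_i+R_i(\sigma)>0$ and $1+K_i(\sigma)>0$ for real $\sigma\ge0$. If $R_i=K_i=0$, we call $\Sigma_i$ a swing area.
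\end{definition}

Here $f_i$ is the frequency deviation, $p_i$ the exported power, and $m_i$ the output of the governors and secondary control. The input $u_i$ and the disturbance $v_i$ take values in compact intervals $U_i$ and $V_i$, with half-lengths $\bar u_i$ and $\bar v_i$. We call $\bar u_i$ the \emph{reserve} and
\[
r_i=\bar u_i-\bar v_i
\]
the \emph{surplus}, which may be negative. Put $T_i=\sum_jT_{ij}$, $P_{ij}=T_{ij}/T_i$, $w_i=\sum_jP_{ij}f_j$, and
\[
Q_i=1+K_i,\qquad \chi_i(s)=s\big(M_is+D_i+R_i(s)\big)+T_iQ_i(s),\qquad H_i=\frac{T_iQ_i}{\chi_i}.
\]
Then \eqref{eq:model} reads
\begin{equation}\label{eq:lap}
\chi_i\hat f_i=Q_i\sum_jT_{ij}\hat f_j+s(\hat u_i-\hat v_i).
\end{equation}
Thus $H_i$ maps $w_i$ to $f_i$, and $H_i(0)=1$. A real number $\nu$ is \emph{regular} if $Q_i(\ii\nu)\chi_i(\ii\nu)\neq0$ for every $i$. Zero is regular, and only finitely many numbers are not. For regular $\nu$ put $c_i(\nu)=1/|Q_i(\ii\nu)|$, and write $c_i=c_i(0)$. For swing areas, $c_i=1$.

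\begin{definition}[Frequency Contracts]\label{def:contract}
A family of frequency contracts is a tuple $(\G_1,\dots,\G_N)$ of sets of continuous signals, each containing the zero signal. A controller for area $i$ is any causal map from $v_i$ and the neighbouring frequencies to $u_i$. It implements its contract if
\[
\big[f_j\in\G_j\text{ for all neighbours }j\big]\wedge\Box[v_i\in V_i]
\;\Longrightarrow\;[f_i\in\G_i]\wedge\Box[u_i\in U_i],
\]
where $\Box$ means ``at all times''. The family is implementable if every area has such a controller. It is safe if all signals in $\bigcup_i\G_i$ have a common finite lower bound. For given $V_1,\dots,V_N$, reserves $\bar u_1,\dots,\bar u_N$ are certifiable if some safe family is implementable for some intervals $U_i$ with these half-lengths.
\end{definition}

A set $\G_i$ may express any temporal logic formula, including bounds on the rate of change of frequency or on the angle $\int_0^tf_i$. Controllers may be nonlinear, have unlimited memory and measure the disturbance. State feedback is included, since the state is determined by the past signals. A weaker assumption only makes implementation harder. Our lower bounds therefore cover every scheme whose assumptions follow from the neighbours' separate frequency guarantees. They do not cover guarantees that relate several signals, such as dissipation inequalities.

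\begin{problem}
Determine which reserves are certifiable, and how much more is needed when every $\G_i$ is a frequency band.
\end{problem}

\noindent\textbf{Running Case Study.} The $27$-state NETS model of~\cite{WLS23} has the form \eqref{eq:model}, up to rounding in its tie-line entries (Appendix~\ref{app:data}). As in its Section~9, only Area~3 is disturbed, by at most $1$ per unit. We take $V_3=[0,1]$ and $V_1=V_2=\{0\}$. The specification is $\Box[f_i\ge-0.6]$ for all $i$, in Hz.

\section{Arbitrary Frequency Contracts}\label{sec:all}

The reserves $\bar u_i=\bar v_i$ are always certifiable, using $u_i=v_i$ and $\G_i=\{0\}$. This design makes no use of the safe band. The next theorem shows that its weighted total nevertheless cannot be improved.

\begin{theorem}\label{thm:all}
Consider areas as in Definition~\ref{def:area} with certifiable reserves.
\begin{enumerate}
\item[(a)] There is a constant $A$ such that, for each regular $\nu>0$, some $a\in[0,A]^N$ satisfies
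\begin{equation}\label{eq:LP}
\frac{T_i\,a_i}{|H_i(\ii\nu)|}+\nu\,c_i(\nu)\,r_i\;\ge\;\sum_jT_{ij}a_j,\qquad i=1,\dots,N.
\end{equation}
\item[(b)] The reserves satisfy $\sum_ic_i\bar u_i\ge\sum_ic_i\bar v_i$.
\item[(c)] If $\nu>0$ is regular and $|H_j(\ii\nu)|\ge1$ for all $j$, then for every $i$,
\[
\sum_{j\ne i}c_j(\nu)\,r_j\;\ge\;|H_i(\ii\nu)|\,c_i(\nu)\,(\bar v_i-\bar u_i).
\]
\end{enumerate}
\end{theorem}

The reason for (b) is that damping and droop enter $H_i$, to first order at low frequency, only as a phase lag. Inequality~\eqref{eq:LP} does not see phases. Part (c) gives an exchange rate: a deficit in one area must be covered elsewhere after amplification by $|H_i|$.

\begin{remark}
The rate in (c) is sharp within a factor $4/\pi$ for swing areas with a common $H$ of damping ratio $\zeta<1/\sqrt2$. Centre all intervals at zero, and let area $i$ have a deficit. Use $u_i=(\bar u_i/\bar v_i)v_i$, and let each $j\neq i$ guarantee $f_j=0$ by $u_j=v_j+p_j$. The surplus $r_j=P_{ij}\|H\|_1(\bar v_i-\bar u_i)$ suffices. With $x=\zeta/\sqrt{1-\zeta^2}$, the inequality $y\coth y\le1+y^2/3$ gives
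\[
\|H\|_1=\coth\frac{\pi x}{2}\le\frac4\pi\cdot\frac{1+x^2}{2x}=\frac4\pi\max_\nu|H(\ii\nu)|.
\]
\end{remark}

\noindent\textbf{Running case study (continued).} At $\nu=3$ rad/s the three gains $|H_i|$ are about $3.31$, $1.30$ and $2.29$. By (c) and Table~\ref{tab:val}, all certifiable reserves satisfy
\[
\bar u_1+\bar u_2\ \ge\ 2.2\,(\bar v_3-\bar u_3).
\]
Each unit of reserve saved in Area~3 costs at least $2.2$ units in the other two areas.

\section{Pooling of Reserves}\label{sec:pool}

We next ask whether the total in Theorem~\ref{thm:all}(b) is the only obstruction. Let $\rho(\nu)$ be the spectral radius of $J(\nu)P$, where $J(\nu)=\diag(|H_i(\ii\nu)|)$. It is even, smooth near zero, and satisfies $\rho(0)=1$.

\begin{theorem}\label{thm:pool}
Suppose that the areas are stable, that is, no $\chi_i$ vanishes in $\re s\ge0$.
\begin{enumerate}
\item[(a)] Let $\rho(\nu)<1$ for all $\nu\ne0$, and let $\rho''(0)<0$. Then all positive reserves with $\sum_ic_i\bar u_i>\sum_ic_i\bar v_i$ are certifiable. With all intervals centred at zero, one may use
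\begin{equation}\label{eq:leak}
u_i=-\eta\,c_i\bar u_i\,Q_i\,s^{-1}w_i
\end{equation}
for any sufficiently small $\eta>0$. The interconnected closed loop then respects the input bounds and has bounded frequencies.
\item[(b)] Let $\rho(\nu)>1$ for some $\nu$. Then there are disturbance intervals and positive reserves with $\sum_ic_i\bar u_i>\sum_ic_i\bar v_i$ that are not certifiable.
\end{enumerate}
\end{theorem}

The law \eqref{eq:leak} does not measure any disturbance. The frequency bound that it certifies is finite but may be large. For a swing area, put
\[
\Omega_i=\sqrt{T_i/M_i},\qquad \zeta_i=\frac{D_i}{2\sqrt{M_iT_i}}.
\]
Then $|H_i(\ii\nu)|^{-2}=1+(4\zeta_i^2-2)(\nu/\Omega_i)^2+(\nu/\Omega_i)^4$. On any connected graph of swing areas, (a) therefore applies if all $\zeta_i>1/\sqrt2$, and (b) applies if all $\zeta_i<1/\sqrt2$.

\section{Band Contracts}\label{sec:band}

We now turn to the contracts and the controller structure used in~\cite{WLS23}.

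\begin{definition}[Band Contracts]
A family consists of band contracts if each $\G_i$ is the set of all continuous signals with values in a closed interval $\B_i$, whose endpoints satisfy $-\infty<\lo_i\le0\le\hi_i\le\infty$.
\end{definition}

\begin{definition}[Sampled Interface Controllers]
Let $x$ be the state of $\Sigma_i$, and let $t_s>0$. A sampled interface controller has the form
\[
\dot\xi=F\big(\xi,x,v_i,(f_j)_j,q\big),\qquad u_i=k(\xi,x,q),
\]
where $F$ and $k$ are globally Lipschitz. On each interval $[nt_s,(n+1)t_s)$, the signal $q$ is constant and is an arbitrary function of the history up to time $nt_s$.
\end{definition}

The controllers of~\cite{WLS23} have this form. There $\xi$ is the reduced-order state, $q$ is the symbolic input, $k$ is the input interface of its Theorem~1, and $F$ contains the disturbance interface.

\begin{theorem}\label{thm:band}
Consider areas as in Definition~\ref{def:area} and controllers that implement a family of band contracts.
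\begin{enumerate}
\item[(a)] All the bands are equal to one interval $\B$.
\item[(b)] If $\B$ is bounded with half-length $b$, then for all $i$ and all $\nu>0$,
\[
r_i\ge0\qquad\text{and}\qquad r_i\ \ge\ b\;\frac{T_i|Q_i(\ii\nu)|-|\chi_i(\ii\nu)|}{\nu}.
\]
\item[(c)] If $\B$ is unbounded, then $|H_i(\ii\nu)|\le1$ for all $i$ and all regular $\nu$.
\item[(d)] If $\bar v_i>0$, the controller of area $i$ is not a sampled interface controller.
\end{enumerate}
\end{theorem}

Part (d) holds for every sampling period, every order of the reduced model and every finite reserve. Controllers that react to the disturbance instantly are not excluded, and for swing areas we can identify an optimal one.

\begin{theorem}\label{thm:exact}
Consider swing areas and band contracts with a common bounded band $\B$ of half-length $b$. They are implementable, for suitably placed intervals $U_i$, if and only if
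\begin{equation}\label{eq:exact}
\bar u_i\ \ge\ \bar v_i+b\,\kappa_i\qquad\text{for all }i,
\end{equation}
where $\kappa_i=0$ if $\zeta_i\ge1$, and otherwise
\[
\kappa_i=\sqrt{M_iT_i}\,\exp\!\Big(-\frac{\zeta_i(\pi-\arccos\zeta_i)}{\sqrt{1-\zeta_i^2}}\Big).
\]
Equality is attained by $u_i=v_i$ if $\zeta_i\ge1$, and otherwise by
\begin{equation}\label{eq:delay}
u_i(t)=v_i(t)-\kappa_i\,w_i(t-\tau_i),\qquad \tau_i=\frac{\pi-\arccos\zeta_i}{\Omega_i\sqrt{1-\zeta_i^2}},
\end{equation}
with $w_i=0$ at negative times.
\end{theorem}

For an underdamped area, a wider band thus needs \emph{more} reserve. Strong tie-lines are also costly, since $\kappa_i=\sqrt{M_iT_i}-\pi D_i/4+o(1)$ as $T_i\to\infty$. The following example shows that these costs can come entirely from the proof method.

\begin{proposition}\label{prop:gap}
Consider two swing areas with equal $M$ and $D$, with $T_{12}=T\ge D^2/M$ and $V_1=V_2=[-\bar v,\bar v]$, $\bar v>0$. Put $b=4\bar v/D$. With no control, the interconnected system satisfies $\Box[|f_i|\le b]$. However, all certifiable reserves have $\bar u_1+\bar u_2\ge2\bar v$. The least reserve per area for band contracts on $[-b,b]$ is $(1+o(1))\,b\sqrt{MT}$ as $T\to\infty$.
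\end{proposition}

\noindent\textbf{Running case study (continued).} The specification gives the band $[-0.6,\infty)$. Since $|H_3(3\ii)|>1$, Theorem~\ref{thm:band}(c) shows that no bounded input implements this contract. For the band $[-0.6,0.6]$, part (b) and Table~\ref{tab:val} show that $U_3$ must have length at least $1.48$ per unit, whereas plain cancellation needs length $1$. The undisturbed Areas~1 and~2 need lengths of at least $0.74$ and $0.16$. By (d), a sampled interface controller in Area~3 fails for every choice of bands. These statements concern the unbounded-horizon contracts. They do not dispute the six-second simulations reported in~\cite{WLS23}.

\section{Conclusion}\label{sec:conc}

For linear areas with interval-bounded disturbances and an unbounded horizon, contracts on individual frequency signals cannot certify less weighted reserve than outright cancellation needs. Bounded band contracts require this in each area separately, with an additional cost that we determined exactly for swing areas. To gain from droop, a contract must therefore constrain more than one frequency signal at a time. Two questions remain open: the exact cost of band contracts with governor dynamics, and the exact set of certifiable reserves when $\rho$ exceeds one.

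\appendix

\section{Proof of Statements}

We use Landau's theorem~\cite[Ch.~II, Thm.~5b]{W41}: if the Laplace transform of a non-negative function has a finite abscissa of convergence $\sigma_0$, then $\sigma_0$ is a singular point of the transform.

\begin{lemma}\label{lem:landau}
Let $u_i,v_i$ be bounded, let the neighbouring frequencies lie in $\mathcal E$, and let $f_i$ be bounded below. Then $f_i\in\mathcal E$, and \eqref{eq:lap} holds for $\re s>0$. If moreover $w_i$ is constant, then $\hat f_i(\sigma)-w_i/\sigma$ stays bounded as $\sigma\downarrow0$.
\end{lemma}

\begin{proof}
For large $\re s$, the transform $\hat f_i$ converges absolutely and satisfies \eqref{eq:lap}. Since $\chi_i(\sigma)>0$ for $\sigma\ge0$, this equation continues $\hat f_i$ analytically along the positive real axis. Apply Landau's theorem to $f_i$ plus a constant that makes it non-negative. This gives $f_i\in\mathcal E$, and \eqref{eq:lap} extends by analyticity. For constant $w_i$,
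\[
\hat f_i(\sigma)-\frac{w_i}{\sigma}=\frac{H_i(\sigma)-1}{\sigma}\,w_i+\frac{\sigma(\hat u_i-\hat v_i)(\sigma)}{\chi_i(\sigma)},
\]
and both terms stay bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Let the contracts be implemented, with $f\ge-b$ for all $f\in\bigcup_i\G_i$. Fix $s=\sigma+\ii\nu$ with $0<\sigma\le1$. For a non-empty bounded set $Z\subset\mathbb C$, consider the following multiple of its mean width:
\[
\ell(Z)=\frac14\int_0^{2\pi}\sup_{z\in Z}\re(e^{-\ii\varphi}z)\,d\varphi .
\]
The functional $\ell$ is monotone and additive, vanishes on points, and satisfies $\ell(\lambda Z)=|\lambda|\ell(Z)$ for $\lambda\in\mathbb C$. For an interval $I$ of half-length $\bar x$, let $Z(I)$ be the set of values $\sigma\hat x(s)$ over all $I$-valued signals $x$. Translating $I$ to be centred at zero, we obtain
\begin{equation}\label{eq:width}
\ell(Z(I))=\frac{\bar x}4\int_0^{2\pi}\!\!\int_0^\infty\sigma e^{-\sigma t}|\cos(\nu t+\varphi)|\,dt\,d\varphi=\bar x .
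\end{equation}

Choose $C_0\ge0$ such that $|u-v|\le C_0\min_{[0,1]}(D_i+R_i)$ for all $i$, $u\in U_i$ and $v\in V_i$. Let
\[
\G_i'=\{f\in\G_i\cap\mathcal E:\ \sigma\hat f(\sigma)\le C_0\}.
\]
This set contains zero. Suppose that every neighbour supplies some $f_j\in\G_j'$ and that $v_i$ is admissible. By Lemma~\ref{lem:landau}, the response lies in $\G_i\cap\mathcal E$ and
\[
\chi_i(\sigma)\,\sigma\hat f_i(\sigma)\le T_iQ_i(\sigma)C_0+\sigma\big(D_i+R_i(\sigma)\big)C_0\le\chi_i(\sigma)C_0 .
\]
Hence $f_i\in\G_i'$.

Put $Z_i=\{\sigma\hat f(s):f\in\G_i'\}$ and $a_i=\ell(Z_i)$. Since $|f|\le f+2b$, the set $Z_i$ lies in the disc of radius $C_0+2b$ about zero. Thus $0\le a_i\le A:=\frac\pi2(C_0+2b)$, independently of $s$. The neighbouring signals and $v_i$ can be chosen independently, so \eqref{eq:lap} gives
\[
Q_i(s)\sum_jT_{ij}Z_j+(-s)Z(V_i)\ \subseteq\ \chi_i(s)Z_i+(-s)Z(U_i).
\]
Applying $\ell$ yields
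\begin{equation}\label{eq:key}
|Q_i(s)|\sum_jT_{ij}a_j\ \le\ |\chi_i(s)|\,a_i+|s|\,r_i .
\end{equation}
Let $\sigma\downarrow0$ along a sequence on which $a$ converges, and divide by $|Q_i(\ii\nu)|$. This proves \eqref{eq:LP}.

(b) Summing \eqref{eq:LP} over $i$ and using $T_{ij}=T_{ji}$ gives
\begin{equation}\label{eq:sum}
\nu\sum_jc_j(\nu)r_j\ \ge\ \sum_jT_j\Big(1-\frac1{|H_j(\ii\nu)|}\Big)a_j .
\end{equation}
Each $H_j$ is real rational with $H_j(0)=1$, so $|H_j(\ii\nu)|=1+O(\nu^2)$. The right-hand side is therefore $O(\nu^2)$. Divide by $\nu$ and let $\nu\downarrow0$.

(c) All terms on the right of \eqref{eq:sum} are now non-negative, so we may keep only the $i$-th. By \eqref{eq:LP}, $T_ia_i/|H_i(\ii\nu)|\ge-\nu c_i(\nu)r_i$. Hence
\[
\sum_jc_j(\nu)r_j\ge-\big(|H_i(\ii\nu)|-1\big)c_i(\nu)r_i,
\]
which is the claim.
\end{proof}

For Theorem~\ref{thm:pool}, let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$, and let $\E_i$ denote expectation given $X_0=i$. Its stationary law is $\mu_i=T_i/\sum_jT_j$. Put $\Pi_n=\prod_{k=1}^nH_{X_k}$. The next lemma says that the peak gain of a long random cascade approaches its static gain.

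\begin{lemma}\label{lem:clt}
Under the hypotheses of Theorem~\ref{thm:pool}(a), every stable, strictly proper, real rational $F$ satisfies $\E_i\|F\Pi_n\|_1\to|F(0)|$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Constants $C$ and $c>0$ below depend only on the network and on $F$. Put $\tilde H_j(\nu)=H_j(\ii\nu)e^{-\ii\nu H_j'(0)}$. Then $\tilde H_j(\nu)=1-\gamma_j\nu^2+O(\nu^3)$ with $\gamma_j$ real. Also $|\tilde H_j''|\le C$ and $|\tilde H_j'(\nu)|\le C|\nu|$ on $\mathbb R$.

Perturbation of the simple Perron root gives $\rho(\nu)=1-\gamma\nu^2+o(\nu^2)$ with $\gamma=\sum_j\mu_j\gamma_j$, so $\gamma>0$. Moreover $\rho<1$ away from zero, and $\rho(\nu)=O(\nu^{-2})$ at infinity. Hence
\[
\rho(\nu)\le\bar\rho(\nu):=(1+c\nu^2)^{-1}\qquad\text{on }\mathbb R.
\]
The matrix $J^{1/2}PJ^{1/2}$ is self-adjoint in $L^2(\mu)$, so its norm there is $\rho$. It follows that $\|(PJ)^m\|\le C\bar\rho^{\,m-1}$ for all $m\ge0$. Delete at most two factors from $\prod_{k=1}^n|\tilde H_{X_k}(\nu)|$. The remaining factors form at most three consecutive blocks, so the expectation of their product is at most $C\bar\rho(\nu)^{n-5}$.

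Define
\[
\Phi_n(\xi)=F(\ii\xi/\sqrt n)\prod_{k=1}^n\tilde H_{X_k}(\xi/\sqrt n).
\]
This is the Fourier transform of a shifted and rescaled impulse response $\phi_n$ with $\int|\phi_n|=\|F\Pi_n\|_1$. In $\Phi_n''$ there are $O(n^2)$ terms containing two factors $\tilde H'$. In each, the differentiated factors and the chain rule contribute at most $C\xi^2/n^2$. In each of the other $O(n)$ terms they contribute at most $C(1+|\xi|)/n$. For $n\ge10$ we conclude that
\begin{equation}\label{eq:dom}
\E_i\big(|\Phi_n(\xi)|+|\Phi_n''(\xi)|\big)\le C(1+\xi^2)\Big(1+\frac{c\xi^2}n\Big)^{5-n}\le\frac{C}{1+\xi^2},
\end{equation}
because $(1+c\xi^2/n)^{n/2}\ge(1+c\xi^2/4)^2$. Fourier inversion then gives $\E_i|\phi_n(x)|\le C/(1+x^2)$.

For fixed $\xi$, uniformly over paths of the chain,
\[
\Phi_n(\xi)=F(0)\exp\Big(-\frac{\xi^2}n\sum_{k=1}^n\gamma_{X_k}\Big)+o(1).
\]
By the ergodic theorem for irreducible finite chains, this converges boundedly and almost surely to $F(0)e^{-\gamma\xi^2}$. By \eqref{eq:dom} and dominated convergence, $\E_i\int|\Phi_n-F(0)e^{-\gamma\xi^2}|\,d\xi\to0$. Hence $\E_i|\phi_n(x)-F(0)\phi(x)|\to0$ for every $x$, where $\phi$ is a Gaussian probability density. Dominated convergence in $x$ completes the proof.
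\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
(a) Give $U_i$ the midpoint of $V_i$. Only $u_i-v_i$ enters \eqref{eq:model}, so we may take this midpoint to be zero. Put $\theta_i=\int_0^tf_i$ and $\lambda_i=c_i\bar u_i/T_i>0$, and let $\eta\max_i\lambda_i<1$. Substituting \eqref{eq:leak} in \eqref{eq:lap} gives
\begin{equation}\label{eq:theta}
\theta_i=(1-\eta\lambda_i)H_i\sum_jP_{ij}\theta_j-\chi_i^{-1}v_i .
\end{equation}
Let $\G_i^0=\{0\}$. Let $\G_i^{m+1}$ be the set of responses of area $i$ to signals $f_j\in\G_j^m$ and admissible $v_i$. These sets increase with $m$, so their unions $\G_i$ are closed under responses. It remains to bound the inputs and the frequencies.

Take $f_j\in\G_j$ for the neighbours of $i$ and iterate \eqref{eq:theta}. This expresses $\sum_jP_{ij}\theta_j$ as a finite sum over paths $i=X_0,\dots,X_{n+1}$, $n\ge0$. Each path contributes its probability times
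\[
-W_n\,\Pi_n\,\chi_{X_{n+1}}^{-1}v,\qquad W_n=\prod_{k=1}^n(1-\eta\lambda_{X_k}),
\]
where the signal $v$ depends on the path and satisfies $|v|\le\bar v_{X_{n+1}}$. With $F_l=Q_i/\chi_l$, it follows that
\[
\sup_t|u_i|\le\eta\lambda_iT_i\sum_{n\ge0}\E_i\big[W_n\,\|F_{X_{n+1}}\Pi_n\|_1\,\bar v_{X_{n+1}}\big].
\]
On every path, $\|F_l\Pi_n\|_1\ge F_l(0)=c_l/(c_iT_l)$. By Lemma~\ref{lem:clt}, the numbers $\varepsilon_n=\sum_l\bar v_l\,\E_i[\|F_l\Pi_n\|_1-F_l(0)]$ tend to zero. Put $d_l=c_l\bar v_l/T_l$ and $z_i=\eta\sum_n\E_i[W_nd_{X_{n+1}}]$. Then
\begin{equation}\label{eq:ubound}
\sup_t|u_i|\le\bar u_iz_i+c_i\bar u_i\,\eta\sum_{n\ge0}(1-\eta\min_l\lambda_l)^n\varepsilon_n .
\end{equation}
The last term tends to zero with $\eta$.

The vector $z$ is bounded by $\max_ld_l/\min_l\lambda_l$. Conditioning on $X_1$ gives $(I-P)z=\eta P(d-\Lambda z)$, where $\Lambda=\diag(\lambda_l)$. Every limit point of $z$ as $\eta\downarrow0$ is therefore a constant vector. Multiplying by $\mu^T$ gives $\mu^T\Lambda z=\mu^Td$, so
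\[
z_i\to\frac{\sum_lc_l\bar v_l}{\sum_lc_l\bar u_l}<1 .
\]
By \eqref{eq:ubound}, $|u_i|\le\bar u_i$ for all small $\eta$.

Fix such an $\eta$ and use the same expansion with $s/\chi_l$ in place of $F_l$. By Lemma~\ref{lem:clt}, it bounds $\sum_jP_{ij}\sup_t|f_j|$ by a convergent geometric series, independently of the signals chosen. Every area is a neighbour of some $i$, so the family is safe. Finally, in the interconnected system, \eqref{eq:theta} and its derivative form a linear Volterra system. Its Picard iterates from zero have frequencies in the sets $\G_i^m$ and converge locally uniformly. The actual trajectory thus obeys the same bounds.

(b) By continuity, take $\nu>0$ regular with $\rho=\rho(\nu)>1$. For certifiable reserves, \eqref{eq:LP} reads $a+Br\ge JPa$, where $B=\diag(\nu/|\chi_l(\ii\nu)|)$ and $a\ge0$. In particular $a\ge-Br$. Let $y>0$ be a left Perron vector of $JP$, and put $\beta=By$. For every $i$,
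\[
\beta^Tr\ge(\rho-1)\,y^Ta\ge-(\rho-1)\,\beta_ir_i .
\]
Choose $i$ to maximise $\beta_i/c_i$, and take $j\ne i$ and $0<\delta<\rho-1$. Set $r_i=-1/c_i$, $r_j=(1+\delta)/c_j$, and $r_l=0$ otherwise. Large disturbance intervals realise these surpluses with positive reserves, and $\sum_lc_lr_l=\delta>0$. However, $\beta^Tr\le\delta\beta_i/c_i<(\rho-1)\beta_i/c_i$, which violates the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
(a) Let the neighbours supply constants $f_j\in\B_j$. The averages $\sigma\hat f_i(\sigma)$ lie in $\B_i$, and they tend to $w_i$ by Lemma~\ref{lem:landau}. Hence
\[
\lo_i\le\sum_jP_{ij}\lo_j,\qquad \hi_i\ge\sum_jP_{ij}\hi_j,
\]
with sums over neighbours. If $\lo_i$ is maximal, all neighbours of $i$ have the same lower endpoint. If $\hi_i$ is minimal, they have the same upper endpoint. Connectedness gives the claim. Write $\lo,\hi$ for the common endpoints.

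(b) Repeat the derivation of \eqref{eq:key} with $\G_j$ in place of $\G_j'$. Continuous $\B$-valued signals are dense among measurable ones in $L^1(e^{-\sigma t}dt)$. So \eqref{eq:width} gives $a_j=b$ for all $j$. Letting $\sigma\downarrow0$ proves the second inequality. Its right-hand side is $O(\nu)$ as $\nu\downarrow0$, which proves the first.

(c) Let all neighbours supply $\lambda x$, where $\lambda>0$ and $x\ge0$ is continuous with compact support. Since $e=f_i-\lo\ge0$, we have $|\hat e(s)|\le\hat e(\sigma)$ for $s=\sigma+\ii\nu$. Take $\sigma>0$ so small that $\chi_i(s)\ne0$. Divide by $\lambda$ and let $\lambda\to\infty$. As $U_i$ and $V_i$ are bounded, Lemma~\ref{lem:landau} gives $|H_i(s)\hat x(s)|\le H_i(\sigma)\hat x(\sigma)$. Let $x$ tend to a unit impulse at zero, and then let $\sigma\downarrow0$.

(d) Suppose otherwise. Consider the run in which all neighbours supply $\lo$ and $v_i=\min V_i$. Then $e=f_i-\lo\ge0$, and $\hat e(\sigma)$ stays bounded as $\sigma\downarrow0$ by Lemma~\ref{lem:landau}. By monotone convergence, $e$ is integrable.

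Compare this with the run in which $v_i$ switches to $\max V_i$ just after $nt_s$. Both runs use the same $q$ until $(n+1)t_s$. By Gr\"onwall's inequality, their states $(x,\xi)$ differ by at most $Ct$ at time $nt_s+t$, for $0\le t<t_s$. Here $C$ does not depend on $n$. The difference $\delta f$ of their frequencies therefore satisfies $M_i\frac{d}{dt}\delta f\le-2\bar v_i+C't$. So there is $t_1\in(0,t_s)$, independent of $n$, with $\delta f\le-\bar v_it/M_i$ on $[0,t_1]$. The second run must also stay in $\B$. Hence $e(nt_s+t)\ge\bar v_it/M_i$ for all $n$ and all $t\in[0,t_1]$, which contradicts integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We drop the index $i$. Let $h$ be the impulse response of $H$, and let $g=h'/T$. Then $f=h*w+g*(u-v)$, with $\int h=1$ and $\int g=0$.

If $\zeta\ge1$, then $h\ge0$. Since $0\in\B$, the input $u=v$ implements the contract. Necessity is Theorem~\ref{thm:band}(b).

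Now let $\zeta<1$. Put $\alpha=\zeta\Omega$, $\omega=\Omega\sqrt{1-\zeta^2}$ and $\psi=\arccos\zeta$. Then $\tau=(\pi-\psi)/\omega$, $\kappa=(T/\Omega)e^{-\alpha\tau}$, and
\begin{equation}\label{eq:hg}
h(t)=\frac{\Omega^2}{\omega}e^{-\alpha t}\sin\omega t,\qquad g(t)=\frac{\Omega^3}{T\omega}e^{-\alpha t}\sin(\psi-\omega t).
\end{equation}

\emph{Sufficiency.} By \eqref{eq:hg}, $\kappa g(t-\tau)=h(t)$ for $t\ge\tau$. Under \eqref{eq:delay} we therefore have $f=h_\tau*w$, where $h_\tau$ equals $h$ on $[0,\tau)$ and vanishes afterwards. This kernel is non-negative because $\omega\tau<\pi$, and its integral is $\int h-\kappa\int g=1$. So $f$ stays in $\B$. The input stays in the interval $V+(-\kappa)\B$, which has half-length $\bar v+b\kappa$.

\emph{Necessity.} Take any implementing controller, put $t_*=\pi/\omega$, and let $0<\delta<t_*$. All neighbours will supply the same signal $w$. First hold $w=\lo$ and keep $v$ constant. By Lemma~\ref{lem:landau}, there is a time $t_0$ with $f(t_0)\le\lo+\delta$. By causality, we may change $w$ and $v$ after $t_0$ without changing $f(t_0)$. Raise $w$ linearly to $\hi$ during $[t_0,t_0+\delta]$ and hold it there.

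The variables $y=f-\hi$ and $z=p+D\hi$ satisfy
\[
M\dot y=-Dy-z+u-v,\qquad\dot z=Ty+T(\hi-w).
\]
The eigenvalues of this system are $-\alpha\pm\ii\omega$, so its transition matrix over time $t_*$ is $-e^{-\alpha t_*}I$. The tie-line flow at time $t_0$ thus has no effect on
\[
y(t_0+t_*)=-e^{-\alpha t_*}y(t_0)+\int_0^{t_*}g(t)\,(u-v)(t_0+t_*-t)\,dt+O(\delta).
\]
The error term comes only from the ramp in $w$. By \eqref{eq:hg},
\[
\int_0^{t_*}g=0,\qquad\int_0^{t_*}|g|=\frac{2h(\psi/\omega)}T=\frac{2\Omega}Te^{-\alpha\psi/\omega}.
\]
Choose $v(t_0+t_*-t)$ equal to $\min V$ where $g(t)>0$, and to $\max V$ elsewhere. The midpoints of $U$ and $V$ do not contribute to the integral, which is therefore at least $-r\int_0^{t_*}|g|$. We have $y(t_0)\le-2b+\delta$, and the contract requires $y(t_0+t_*)\le0$. Letting $\delta\downarrow0$ gives
\[
2b\,e^{-\alpha\pi/\omega}\le r\,\frac{2\Omega}Te^{-\alpha\psi/\omega},
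\]
that is, $r\ge b\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
With no control,
\[
f_1+f_2=-\frac1{Ms+D}(v_1+v_2),\qquad f_1-f_2=-\frac s{Ms^2+Ds+2T}(v_1-v_2).
\]
The first impulse response has $L^1$ norm $1/D$. The second is the function $g$ of \eqref{eq:hg} with $2T$ in place of $T$, so its squared damping ratio is at most $1/8$. It is bounded in absolute value by $\sqrt{8/7}\,e^{-Dt/(2M)}/M$, and its $L^1$ norm is less than $3/D$. Hence $|f_i|\le4\bar v/D$. The other claims follow from Theorems~\ref{thm:all}(b) and~\ref{thm:exact}.
\end{proof}

\section{Data of New England 39-Bus Test System}\label{app:data}

We use the fully interconnected matrices in the appendix of~\cite{WLS23}, and not its separately listed Area~1 model, which differs in its secondary control. Let $p_i$ be $6.28$ times the tie-line state of area $i$. We take
\[
(T_{12},T_{13},T_{23})=6.28\,(0.20,\,0.25,\,0.12),
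\]
which reproduces the printed tie-line entries to within $0.01$. Eliminating the generator states gives $M=1/C$, $D=d/C$ and
\[
R=\frac1C\sum_{k=1}^3L_k\Big(g_k+\frac{\alpha_k\beta}{s+1}\Big),\qquad
K=\sum_{k=1}^3L_k\Big(\frac{\alpha_k}{s+1}-\frac{e_k}{6.28}\Big),
\]
where $L_k=a_kb_k/((s+a_k)(s+b_k))$. These symbols are local to this appendix, and their values are in Table~\ref{tab:par}. For $\sigma\ge0$ we have $R(\sigma)>0$ and $K(\sigma)\ge-0.3/6.28$, so Definition~\ref{def:area} applies. Substituting $s=3\ii$ gives Table~\ref{tab:val}.

\begin{table}[h]
\centering\footnotesize
\caption{Parameters read from the interconnected NETS matrices.}\label{tab:par}
\begin{tabular}{lccc}
\toprule
& Area 1 & Area 2 & Area 3\\
\midrule
$C,\ d,\ \beta$ & $2.05,\ 0.09,\ 2.08$ & $1.83,\ 0.08,\ 2.16$ & $2.09,\ 0.096,\ 2.24$\\
$a_k$ & $12.5,\ 16.67,\ 14.29$ & $16.67,\ 16.67,\ 12.5$ & $14.29,\ 14.29,\ 12.5$\\
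$b_k$ & $2.5,\ 2.78,\ 2.38$ & $2.27,\ 3.13,\ 2.5$ & $3.33,\ 2.5,\ 2.44$\\
$g_k$ & $0.65,\ 0.65,\ 0.61$ & $0.61,\ 0.68,\ 0.69$ & $0.74,\ 0.65,\ 0.67$\\
$\alpha_k$ & $0.11,\ 0.11,\ 0.05$ & $0.19,\ 0,\ 0.13$ & $0,\ 0.17,\ 0.17$\\
$e_k$ & $0.09,\ 0.09,\ 0.05$ & $0.18,\ 0,\ 0.12$ & $0,\ 0.12,\ 0.12$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering\footnotesize
\caption{Rounded values at $s=3\ii$.}\label{tab:val}
\begin{tabular}{cccccc}
\toprule
Area & $T_i$ & $Q_i$ & $\chi_i$ & $|H_i|$ & $(T_i|Q_i|-|\chi_i|)/3$\\
\midrule
1 & $2.826$ & $0.952-0.020\ii$ & $-0.026+0.812\ii$ & $3.31$ & $0.626$\\
2 & $2.010$ & $0.944-0.018\ii$ & $-1.066+0.989\ii$ & $1.30$ & $0.147$\\
3 & $2.324$ & $0.942-0.026\ii$ & $-0.292+0.911\ii$ & $2.29$ & $0.411$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
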